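# Counting equilibria of large complex systems beyond the complexity exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian nonlinear May–Wigner model with $N\gg1$ degrees of freedom in its complex phase ($0<m<1$), when the interaction has both a gradient and a solenoidal part ($0<\tau<1$). Ben Arous, Fyodorov and Khoruzhenko derived the exponential growth rates of the mean numbers of equilibria sorted by instability index. For the mean number of stable equilibria, we prove an expansion of the logarithm with explicit terms of orders $N$, $N^{3/5}$, $N^{2/5}\ln N$, $N^{2/5}$ and $N^{3/10}$, and error $O(N^{1/5}\ln^2N)$. For the mean number of equilibria with exactly $k$ unstable directions, with $k/N$ bounded away from $0$ and $1$, we prove a formula with relative error $o(1)$. It contains a factor $e^{c\sqrt N}$ and a power of $N$ that varies continuously with the index. In this range, the previously proposed formula for the annealed index density is asymptotically exact only within $o(N^{3/4})$ of its peak.

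*complex systems | instability index | Kac–Rice formula | real elliptic ensemble*

May's argument of 1972 [1] replaces the Jacobian of a large system at one equilibrium by a random matrix and finds a sharp threshold of stability. Fyodorov and Khoruzhenko [2] introduced a nonlinear model in which the mean number of equilibria is exponentially large beyond this threshold. Ben Arous, Fyodorov and Khoruzhenko [3] then sorted these equilibria by their number of unstable directions and computed the growth rates. Their derivation rests on large deviations and on a conjectured tail estimate. They note that it cannot supply the pre-exponential factors of the counts. These are accessible for gradient systems, where the problem reduces to the Gaussian Orthogonal Ensemble (GOE) [4].

For a related model on the sphere, Garcia [5] obtained the analogous rates and Kivimae [6] proved concentration results. The variational problem of [3], in which the spectrum is confined to a half-plane, was recently solved by Byun [7] for the Ginibre ensemble, and by Bouali [8] and Wang and Zeng [9] for elliptic ensembles. Wang and Zeng also showed that the conjectured tail estimate is false, since it omits a term of order $N\ln N$. Typical growth rates were computed by the replica method in [10].

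To our knowledge, the index-resolved mean counts of [3] have been known only up to factors $e^{o(N)}$. In this paper we determine that factor for indices proportional to $N$, and its leading terms for stable equilibria.

### Statistics of equilibria

Consider the system
$$\dot x=-\mu x+f(x),\qquad x\in\mathbb R^N,\quad \mu>0 .$$
Let $\mathcal N_k$ be the number of equilibria at which the linearization has exactly $k$ eigenvalues with positive real part. The numbers of stable, $\alpha$-stable and all equilibria are
$$\mathcal N_{st}=\mathcal N_0,\qquad \mathcal N^{(\alpha)}_{st}=\sum_{k\le\alpha N}\mathcal N_k,\qquad \mathcal N_{eq}=\sum_k\mathcal N_k .$$
Angle brackets denote the average over $f$.

### Model assumptions

As in [2, 3], $f_i=-\partial_iV+N^{-1/2}\sum_j\partial_jA_{ij}$. The fields $V$ and $A=-A^T$ are independent, smooth, centered and Gaussian, with
$$\langle V(x)V(y)\rangle=v^2\Gamma_V(|x-y|^2),\qquad \langle A_{ij}(x)A_{kl}(y)\rangle=a^2\Gamma_A(|x-y|^2)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}),$$
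and $\Gamma_V''(0)=\Gamma_A''(0)=1$. The control parameters are
$$\tau=\frac{v^2-a^2/N}{v^2+a^2+a^2/N},\qquad m=\frac{\mu}{\sqrt{4N(v^2+a^2+a^2/N)}} .$$
The terms $a^2/N$ are dropped in [3]. We keep them because they affect constant factors.

**Throughout, $(m,\tau)$ lies in a fixed compact subset of $(0,1)^2$**, and all estimates are uniform there. We write
$$\beta=\frac{1+\tau}{2\tau},\qquad \gamma=\frac{1+\tau}{1-\tau},\qquad \Sigma_{eq}=\frac{m^2-1}2-\ln m,\qquad p(y)=\tfrac12\operatorname{erfc}y .$$
For $|u|\le1$ let $\alpha(u)=\frac1\pi(\arccos u-u\sqrt{1-u^2})$, with inverse function $\alpha\mapsto m_\alpha$. Extend $\alpha(u)$ continuously by constants outside $[-1,1]$.

### Stable equilibria and equilibria of prescribed index

The rate found in [3] for stable equilibria is $\Sigma_{st}=\Sigma_{eq}-\beta(1-m)^2$. Put
$$G=\beta(1-m)\sqrt{\frac{2N}\gamma},\qquad D=\Big(\frac{15\pi\beta(1-m)}4\Big)^{2/5}\Big(\frac{\gamma N}2\Big)^{1/10},$$
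$$\mathcal I=\frac12\int_0^\infty\ln\big[2\sqrt\pi\,y\,e^{y^2}p(y)(1-p(y))\big]\,dy .$$

**Theorem 1.** *As $N\to\infty$,*
$$\ln\langle\mathcal N_{st}\rangle=N\Sigma_{st}+\frac57GD-\frac{5G}{4D}\Big(\ln(8\sqrt\pi D)-\frac83\Big)+\frac{2D^4}{9\pi^2}+\frac{15\,\mathcal I\,G}{4D^2}+O(N^{1/5}\ln^2N).$$

The second theorem involves four functions of one variable that do not depend on the model. Let $F_s=\frac12\ln[p+e^{2s}(1-p)]$, and set
$$B(s)=\int(F_s(y)-s1_{y>0})\,dy=\frac12\int_0^\infty\ln\big[1+4p(y)(1-p(y))\sinh^2s\big]\,dy,$$
$$B_1(s)=\int y\,(F_s(y)-s1_{y>0})\,dy,\qquad B_2(s)=\frac1{2\pi^2}\iint F_s'(y)F_s'(y')\ln|y-y'|\,dy\,dy' .$$
The fourth function, $\mathcal A(s)$, is given by the explicit convergent series (12) below. It is continuous and strictly positive, and $\mathcal A(0)=(4\pi)^{-1/2}$.

**Theorem 2.** *Let $k/N$ lie in a compact subset of $(0,1)$. Put $u=m_{k/N}$ and $s=\pi\beta(m-u)/\sqrt{1-u^2}$. Then, uniformly in $k$,*
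$$\langle\mathcal N_k\rangle=(1+o(1))\,\mathcal C\,N^{\frac{s^2}{4\pi^2}-\frac12}\exp\Big\{N\big[\Sigma_{eq}-\beta(u-m)^2\big]+\frac{B(s)}\pi\sqrt{\frac{2N(1-u^2)}\gamma}\Big\}.$$
*Here, with $B,B',B_1,B_2$ evaluated at $s$,*
$$\mathcal C=\pi\mathcal A(s)\sqrt{\frac{2\beta\gamma}{1-u^2}}\,\big[8\gamma(1-u^2)^2\big]^{\frac{s^2}{4\pi^2}}\,e^{\mathcal E},$$
$$\mathcal E=\frac s2-\frac{s\arcsin u}{2\pi}-B_2-\frac{B'^2}{2(\gamma-1)}-\frac{u\,(B_1+BB'-\frac12sB'^2)}{\pi\gamma\sqrt{1-u^2}} .$$

The annealed index density proposed in [3], with its prefactor fixed by normalization, is
$$\nu^{\rm BFK}_N(\alpha)=\sqrt{\frac{\pi\beta N}{4(1-m^2)}}\;e^{-N\beta(m_\alpha-m)^2}.$$

**Corollary 3.** *(a) Fix $\alpha\in(0,1)$, let $k=\lfloor\alpha N\rfloor$, and let $m$ stay away from $m_\alpha$. If $m<m_\alpha$, then $\langle\mathcal N_{st}^{(\alpha)}\rangle\sim\langle\mathcal N_k\rangle/(1-e^s)$. If $m>m_\alpha$, then $\langle\mathcal N^{(\alpha)}_{st}\rangle\sim\langle\mathcal N_{eq}\rangle\sim\sqrt{2\gamma}\,e^{N\Sigma_{eq}}$.*

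*(b) Let $k/N$ lie in a compact subset of $(0,1)$. Then $N\langle\mathcal N_k\rangle/\langle\mathcal N_{eq}\rangle\sim\nu_N^{\rm BFK}(k/N)$ if and only if $k-N\alpha(m)=o(N^{3/4})$.*

The asymptotic formula for $\langle\mathcal N_{eq}\rangle$ is due to [2].

### Discussion

The theorems confirm the exponents of [3] and show that the corrections to them are stretched exponentials. On the curve $\Sigma_{st}=0$, which separates absolute from relative instability, the mean number of stable equilibria still diverges like $\exp(cN^{3/5})$. This power reflects the exponent $7/2$ of the half-plane rate function at the spectral edge [7–9]. At any fixed $\alpha\in(0,1)$ other than $\alpha(m)$, the density $\nu_N^{\rm BFK}$ is too small by a factor $\exp((c+o(1))\sqrt N)$ with $c>0$. Integrals similar to $B$ occur in the disc counting statistics of Ginibre matrices [11].

Our results concern means. They do not cover $\tau\in\{0,1\}$, the neighborhood of $m=1$, or the remaining indices within $o(N)$ of $0$ or $N$. Theorem 1, unlike Theorem 2, stops short of an asymptotic equivalent.

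### Materials and Methods

Differentiating the covariances shows that the Jacobian of $f$ has exactly the law of $\frac{\mu}{m\sqrt N}(X_N-\sqrt\tau\,\xi I)$. Here $\xi$ is a standard Gaussian, and $X_N$ is an independent real elliptic matrix with $\langle X_{ij}X_{kl}\rangle=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}$. The Kac–Rice formula gives [2, 3]
$$\langle\mathcal N_k\rangle=(m\sqrt N)^{-N}\int\big\langle|\det(X_N-x)|\,1_{K(x)=k}\big\rangle\,\frac{e^{-(x-m\sqrt N)^2/2\tau}}{\sqrt{2\pi\tau}}\,dx,$$
where $K(x)$ counts the eigenvalues with real part above $x$.

With $L$ real eigenvalues and $M$ pairs $x_j\pm iy_j$, $y_j>0$, the eigenvalue density of $X_N$ is [12]
$$C_N\frac{2^M}{L!M!}\prod_{i<j}|z_i-z_j|\prod_{j=1}^Ne^{-\frac{z_j^2}{2(1+\tau)}}\prod_{j=1}^M\operatorname{erfc}\Big(y_j\sqrt{\tfrac2{1-\tau^2}}\Big),\tag{1}$$
where $C_N^{-1}=(1+\tau)^{N/2}2^{N(N+1)/4}\prod_{j\le N}\Gamma(j/2)$. As in [2, 5, 14], the determinant can be absorbed as one more real eigenvalue.

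Put $n=N+1$. Let $\rho_k(x)$ be the intensity of those real eigenvalues of $\sqrt{2/(1-\tau^2)}\,X_n$ that have exactly $k$ eigenvalues with larger real part. Stirling's formula gives $C_N/C_n\sim2\sqrt{\pi(1+\tau)}\,(N/e)^{N/2}$. Completing the square, we obtain, uniformly in $k$,
$$\langle\mathcal N_k\rangle\sim2\sqrt\beta\,e^{N\Sigma_{eq}}\int e^{Q(x)}\rho_k(x)\,dx,\qquad Q(x)=-\frac{(x-m\sqrt{2\gamma N})^2}{2(\gamma-1)} .\tag{2}$$

We write the generating function of $\rho_k$ as a GOE average of a Pfaffian (Section 1). This Pfaffian is a product over the GOE eigenvalues, analyzed in Section 2, times a factor governed by their parity function, analyzed in Section 3. The theorems are proved in Sections 4 and 5.

Several tools are borrowed. Pfaffians and parity variables for annihilating Brownian motions, and their link to real Ginibre matrices, come from Tribe and Zaboronski [15]. Dense initial conditions were described through weak limits of the parity function in [16]. Lemma 3 uses the displacement rank argument of Beckermann and Townsend [17], and Lemma 4 uses Johansson's loop equation method [18]. A reduction to one dimension at the level of equilibrium measures appears in [9].

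## Supporting Information

### 1. Reduction to an average over the GOE

The constants $c,C>0$ may change from line to line. When proving a uniform limit, we may pass to a subsequence along which the parameters converge. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Let $P_t$ be convolution with the centered Gaussian of variance $t$.

The symbol $\mathbf E$ denotes the average over $\lambda_1<\dots<\lambda_n$ with density proportional to $\prod_{i<j}(\lambda_j-\lambda_i)\prod_je^{-\lambda_j^2/2\gamma}$.

For a finite set $\lambda\subset\mathbb R$ and a kernel $U$, let $\operatorname{Pf}_\lambda U$ be the Pfaffian with entries $U(\lambda_i,\lambda_j)$, $i<j$. If $\lambda$ has odd size, the point $-\infty$ is first adjoined to it.

For bounded functions $g,\tilde g$ and $y\le y'$, define
$$U(y,y')=\iint\varphi(t-y)\varphi(t'-y')\operatorname{sgn}(t'-t)g(t)g(t')\,dt\,dt'+\operatorname{erfc}\Big(\frac{y'-y}2\Big)\,P_{1/2}\tilde g\Big(\frac{y+y'}2\Big),\tag{3}$$
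and $U(-\infty,y')=P_1g(y')$. Let $U_z$ be this kernel for $g=g_z=1_{y<0}+z1_{y>0}$ and $\tilde g=g_z^2$. In that case $P_{1/2}\tilde g=h_z:=p+z^2(1-p)$. With $q_z(y)=z\Phi(y)-\Phi(-y)$, put
$$U_{z,\eta}(y,y')=U_z(y,y')+\eta\,[\varphi(y)q_z(y')-q_z(y)\varphi(y')],\qquad W_z(\lambda)=\operatorname{Pf}_\lambda U_{z,1}-\operatorname{Pf}_\lambda U_{z,0}.$$

**Lemma 1.** $\sum_kz^k\rho_k(x)=\mathbf E\,W_z(\lambda-x)$.

*Proof.* Let $e_j(y)=(d/dy)^je^{-y^2/2\gamma}$ for $0\le j<n$. The functions $P_1e_j$ span the polynomials of degree less than $n$ times $e^{-y^2/2(\gamma+1)}$, which is the weight in (1) after rescaling. Put
$$\phi_{ij}(y,y')=e_i(y)e_j(y')-e_j(y)e_i(y'),\qquad \hat\phi_{ij}=(P_1\otimes P_1)\phi_{ij}.$$

For the rescaled matrix, consider the average of $\prod_{\rm real}g(z_j)\prod_{\rm pairs}\tilde g(\operatorname{Re}z_j)$. By [12, 13], it is a constant times the Pfaffian of
$$\iint_{y<y'}\hat\phi_{ij}(y,y')g(y)g(y')\,dy\,dy'+\frac2{\mathrm i}\int_{\mathbb R}\int_0^\infty\hat\phi_{ij}(x-\mathrm iy,x+\mathrm iy)\,\tilde g(x)\operatorname{erfc}y\,dy\,dx,\tag{4}$$
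bordered by $\int gP_1e_j$ when $n$ is odd. By de Bruijn's integration formula, $\mathbf E\operatorname{Pf}_\lambda U$ is a constant times the Pfaffian of $\iint_{y<y'}\phi_{ij}U$, with the same border.

These two matrices are equal. The first terms of (3) and (4) match because $P_1$ is self-adjoint. For the second terms, use the coordinates $(x-y,x+y)$, in which $P_1\otimes P_1$ acts as $P_{1/2}$ on each of $x$ and $y$. It then suffices to show, for odd Schwartz functions $\chi$, that
$$\int_0^\infty\chi(y)\operatorname{erfc}y\,dy=\frac1{\mathrm i}\int_0^\infty(P_{1/2}\chi)(\mathrm iy)\operatorname{erfc}y\,dy .$$
For $\chi(y)=\sin ty$, both sides equal $(1-e^{-t^2/4})/t$. The general case follows by Fourier inversion and Fubini's theorem.

Both averages equal $1$ at $g=\tilde g=1$, so they coincide. Now take $g=g_z+\eta\epsilon^{-1}1_{[0,\epsilon]}$ and $\tilde g=g_z^2$, both translated by $x$. Differentiate at $\eta=0$ and let $\epsilon\to0$. By (1), the matrix average tends to $\sum z^k\rho_k(x)$. The derivative of $U$ tends boundedly to $U_{z,1}-U_{z,0}$. This kernel has rank two, so the Pfaffian is affine along it and its derivative is $W_z$. ∎

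To bound $W_z$ we use a Feynman–Kac representation. Start independent standard Brownian particles, called *singles*, from $\lambda$. Two singles that meet merge into a *double*, which moves as a Brownian motion of variance $t/2$ and no longer interacts. Let $X_j(t)$ be the position of particle $j$, let $t_j$ be its merging time, and let $\xi_t$ be the set of singles at time $t$. Write $E_\lambda$ for the expectation, and put $\psi_z=\sqrt{h_z}$.

**Lemma 2.** *(a) We have $W_z=\sum_kz^kw_k$, where $w_k(\lambda-x)\ge0$ is the intensity at $x$, at time $1$, of singles with exactly $k$ particles on their right. A double counts as two particles.*

*(b) Let $z\ge0$ and $T<T_0$. Put $\psi^t(y)=\psi_z(y/\sqrt{T_0-t})$ and $b_t=(\ln\psi^t)'$. Then*
$$E_\lambda\Big[\prod_j\psi^T(X_j(T))\,\Big|\,(\xi_t)_{t\le T}\Big]=e^{\Lambda_T}\prod_j\psi^0(\lambda_j),$$
$$\Lambda_T=\sum_j\int_0^{T\wedge t_j}\Big[b_t(X_j)\,dX_j-\tfrac12b_t(X_j)^2dt+\tfrac14b_t'(X_j)\,dt\Big].$$

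*Proof.* (a) By the reflection principle, (3) is the mean of $\prod_{\rm singles}g\prod_{\rm doubles}\tilde g$ at time $1$ for two particles. Let $U^t$ be the same kernel for the remaining time $1-t$, and consider
$$\operatorname{Pf}_{\xi_t}U^t\cdot\prod_{\rm doubles}P_{(1-t)/2}\,\tilde g .$$
Each term is a product of solutions of backward heat equations in disjoint variables. So the process is a bounded martingale between collisions.

When two adjacent points coincide at $y$, the Pfaffian factors into $U^t(y,y)=P_{(1-t)/2}\tilde g(y)$ times the Pfaffian of the other points. So the process does not jump at collisions. Hence $\operatorname{Pf}_\lambda U=E_\lambda\prod g\prod\tilde g$ for every $\lambda$. Differentiating as in Lemma 1 gives (a).

(b) The function $(\psi^t)^2$ solves the backward equation of a double. The conditional mean is therefore $\prod_j\psi^{T\wedge t_j}(X_j(T\wedge t_j))$. The same equation gives $\partial_t\ln\psi^t=-\frac14b_t'-\frac12b_t^2$. Now apply Itô's formula. ∎

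### 2. Linear statistics and parity in the GOE

Let $r=\sqrt{2\gamma n}$, and let $\varrho(y)=\sqrt{(r^2-y^2)_+}/(\pi\gamma)$ be the semicircle density of mass $n$. Write $\varrho(F)=\int F\varrho$, $\nu=\sum_j\delta_{\lambda_j}-\varrho$ and $H(y)=\nu((y,\infty))$. Then $\nu(F)=\int F'H$.

**Lemma 3.** *For all real $t$ and $y$, $\ \ln\mathbf E\,e^{tH(y)}\le C(1+t^2)\ln n$.*

*Proof.* By scaling, take $\gamma=1$. We use three known facts about the Gaussian Unitary Ensemble (GUE) of size $n$ with weight $e^{-y^2}$.

- It is the law of the even-numbered points in the union of independent GOE spectra of sizes $n$ and $n+1$ [19].
- Its mean number of points above $y$ is $\int_y^\infty\varrho+O(1)$, uniformly in $y$ [20].
- That number is a sum of independent Bernoulli variables. Their parameters $p_j$ are the eigenvalues of $(\int_y^\infty\phi_i\phi_j)_{i,j<n}$, where the $\phi_j$ are the Hermite functions [21].

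By interlacing, the mean counts of the two GOE spectra differ by at most $1$. Apply Jensen's inequality to the spectrum of size $n+1$. The first two facts then reduce the claim to the same bound for the centered GUE count. By the third fact and symmetrization, its Laplace transform is at most $\prod_j(1+p_j(1-p_j)e^{|t|})$.

The numbers $p_j(1-p_j)$ are the squared singular values of the contraction $\mathsf B=(\int_y^\infty\phi_i\phi_j)_{i\ge n>j}$. Put $x_i=i-n+\frac12$. The Hermite equation gives
$$2(x_i-x_j)\mathsf B_{ij}=(\phi_i'\phi_j-\phi_i\phi_j')(y),$$
a matrix of rank at most two. For $L=\lceil\log_2n\rceil$ and an integer $l\ge0$, let
$$\chi(x)=\prod_{i=0}^{L}\Big(\frac{x-2^i}{x+2^i}\Big)^l .$$
Telescoping over its factors shows that $((\chi(x_i)-\chi(x_j))\mathsf B_{ij})$ has rank at most $2l(L+1)$. Moreover, $|\chi(x_i)|\le1$ for $i\ge n$, and $|\chi(x_j)|\ge3^l$ for $j<n$.

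Thus $\mathsf B$ is within $3^{-l}$ in norm of a matrix of rank at most $2l(L+1)$. The logarithm of the product above is therefore at most
$$2(L+1)\sum_{l\ge0}\ln(1+9^{-l}e^{|t|})\le C(1+t^2)\ln n.\qquad∎$$

Let $\omega$ be the arcsine law on $[-r,r]$. With $y=r\cos\theta$ and $y'=r\cos\theta'$, define
$$\mathcal L(y,y')=\frac1{\pi^2}\ln\Big|\frac{\sin\frac12(\theta+\theta')}{\sin\frac12(\theta-\theta')}\Big|=\frac2{\pi^2}\sum_{j\ge1}\frac{\sin j\theta\,\sin j\theta'}j,$$
$$\mathfrak m(F)=\frac{F(r)+F(-r)}4-\frac{\omega(F)}2,\qquad \mathfrak v(F,\tilde F)=\iint_{[-r,r]^2}F'(y)\tilde F'(y')\mathcal L(y,y')\,dy\,dy' .$$
Let $\mathbf E_F$ be the GOE average tilted by $e^{\sum F(\lambda_j)}$ and normalized.

**Lemma 4.** *Let $F$ be real and smooth, with $\|F^{(j)}\|_1\le Cd^{3-j}$ for $j=1,2,3$ and some $d\ge1$. Then*
$$\mathbf E_{tF}H(y)^2\le Cd^4\ln^2n\qquad(0\le t\le1,\ y\in\mathbb R),\tag{5}$$
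$$\ln\mathbf E\,e^{\sum F(\lambda_j)}=\varrho(F)+\mathfrak m(F)+\tfrac12\mathfrak v(F,F)+O(n^{-1/4}d^{9/2}\ln^2n).\tag{6}$$

*Proof.* Averaging Lemma 3 over a Gaussian $t$ gives $\mathbf E\exp(cH(y)^2/\ln n)\le n^C$. Lemma 3 and Jensen's inequality give $|\ln\mathbf E\,e^{t\nu(F)}|\le Cd^4\ln n$ for $|t|\le2$. By Cauchy–Schwarz,
$$\ln\mathbf E_{tF}\exp\big(cH(y)^2/(2\ln n)\big)\le Cd^4\ln n .$$
Another use of Jensen's inequality gives (5).

For $\eta=\operatorname{Im}\zeta>0$, put $f_\zeta(y)=1/(y-\zeta)$ and $r_\zeta=\sqrt{\zeta^2-r^2}\sim\zeta$. Then $\varrho(f_\zeta)=(r_\zeta-\zeta)/\gamma$ and $|r_\zeta|\ge\sqrt{r\eta}$. Integration by parts along $\sum_jf_\zeta(\lambda_j)\partial_j$ gives
$$\mathbf E_{tF}\,\nu(f_\zeta)=\frac\gamma{r_\zeta}\Big[\tfrac12\varrho(f_\zeta')+t\varrho(f_\zeta F')\Big]+\frac\gamma{r_\zeta}\mathbf E_{tF}\Big[\tfrac12\nu(f_\zeta')+t\nu(f_\zeta F')-\tfrac12\nu(f_\zeta)^2\Big].\tag{7}$$

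The first term equals $\mathfrak m(f_\zeta)+t\mathfrak v(F,f_\zeta)$. For $\mathfrak m$, both sides are $1/(2r_\zeta)-\zeta/(2r_\zeta^2)$. For $\mathfrak v$, use $\omega(f_\zeta)=-1/r_\zeta$ and the identity
$$\int \chi'(y')\mathcal L(y,y')\,dy'=\gamma\varrho(y)\int\frac{\chi(y)-\chi(y')}{y-y'}\,\omega(dy').$$
Both sides of this identity equal $\pi^{-1}\sin j\theta$ when $\chi=\cos j\theta$. By (5), the second term of (7) is at most $C(r\eta)^{-1/2}(d^4\eta^{-2}+d^3\eta^{-1})\ln^2n$.

Let $\Pi_\eta$ be convolution with the Poisson kernel, and put $\kappa(x+\mathrm i\eta)=\frac8{3\pi}\eta^3(\Pi_\eta F)^{(4)}(x)$. Then $\|\kappa(\cdot+\mathrm i\eta)\|_1\le C\min(d,\eta)^2$. Since $\int_0^\infty\eta^3t^4e^{-2\eta|t|}d\eta=3/8$ for $t\neq0$, Fourier inversion gives the uniformly convergent representation
$$F'(y)=\int_{\eta>0}\kappa(\zeta)\operatorname{Im}f_\zeta'(y)\,d^2\zeta .$$
Integrating the imaginary part of (7) against $\kappa$ yields
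$$\mathbf E_{tF}\nu(F)=\mathfrak m(F)+t\mathfrak v(F,F)+O(r^{-1/2}d^{9/2}\ln^2n).$$
The left side is $\frac d{dt}\ln\mathbf E\,e^{t\nu(F)}$, so integration over $t\in[0,1]$ gives (6). ∎

The *parity function* of $\lambda$ is $\sigma_\lambda(y)=\prod_j\operatorname{sgn}(y-\lambda_j)$. Write $\mathbf E_{x,s}$ for the average tilted by $F_s(\cdot-x)$.

**Lemma 5.** *Let $s$ be bounded, and let $|x|/r$ be bounded by a constant less than $1$. For every $\chi\in L^1(\mathbb R)$, we have $\mathbf E_{x,s}\big|\int\chi\,\sigma_{\lambda-x}\big|^2\to0$.*

*Proof.* Let $w(y)=e^{-y^2/2\gamma+F_s(y-x)}$ and
$$J(y_0,y)=\operatorname{sgn}(y-y_0)\,\mathbf E_{x,s}[\sigma_\lambda(y_0)\sigma_\lambda(y)].$$
We claim that $\int J(y_0,y)q(y)w(y)\,dy=0$ for every polynomial $q$ of degree less than $n$.

Put $\lambda_{n+1}=y$ and integrate over unordered variables. The integrand is the polynomial $q(\lambda_{n+1})\prod_{i<j\le n}(\lambda_j-\lambda_i)$ times a constant multiple of the antisymmetric function
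$$\prod_{i<j\le n+1}\operatorname{sgn}(\lambda_j-\lambda_i)\prod_{j\le n+1}w(\lambda_j)\operatorname{sgn}(\lambda_j-y_0).$$
The polynomial has degree less than $n$ in each of $n+1$ variables. Its antisymmetrization vanishes, which proves the claim.

Next, for fixed $\chi\in L^1$, the $L^1$ distance from $\chi(\cdot-x)$ to the functions $qw$ tends to zero. Since $e^{\pm F_s}$ is bounded, it suffices to show this for $s=0$. By Wiener's theorem on translates, it then suffices to approximate $e^{-(y-x')^2/2\gamma}$ with $x'=x+O(1)$. The squared Hermite coefficients of this function are proportional to Poisson probabilities of mean $x'^2/2\gamma\le(1-c)n$. Since $\|\phi_j\|_1\le C\sqrt{j+1}$, the terms with $j\ge n$ have total $L^1$ norm $o(1)$.

As $|J|\le1$, it follows that $\int J(x+y_0,x+y)\chi(y)\,dy\to0$ for every $y_0$ and $\chi$. Apply this to $\chi(y)\operatorname{sgn}(y-y_0)$, multiply by $\overline{\chi(y_0)}$, and integrate over $y_0$ by dominated convergence. ∎

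### 3. Asymptotic analysis of $W_z$

Let $\operatorname{Re}z\ne0$. With the principal branch, $\psi_z$ is bounded away from zero, $\psi_z(-\infty)=1$ and $\psi_z(\infty)=z\operatorname{sgn}\operatorname{Re}z$. For $\eta\in\{0,1\}$ and $y\le y'$, put
$$V_\eta(y,y')=\frac{U_{z,\eta}(y,y')}{\psi_z(y)\psi_z(y')},\qquad M_\eta=\partial_y\partial_{y'}V_\eta,\qquad M_\eta(-\infty,y')=\partial_{y'}V_\eta(-\infty,y').\tag{8}$$
Note that $V_\eta=1$ on the diagonal.

The kernels $M_\eta$ have Gaussian decay, locally uniformly in $z$. This is immediate for $M_\eta(-\infty,\cdot)$ and for the rank-two part. For the rest, let $\ell=\max(|y|,|y'|)$.

If $y'=\ell$, then $U_z=zP_1g_z(y)+O(e^{-c\ell^2})$. This follows from (3) by considering $y\le\ell/2$ and $y>\ell/2$ separately, using $\operatorname{erf}+\operatorname{erfc}=1$ in the second case. Likewise, if $y=-\ell$, then $U_z=P_1g_z(y')+O(e^{-c\ell^2})$. The same estimates hold for derivatives. Up to such errors $V_0$ depends on one variable only, which proves the decay.

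For $\|\sigma\|_\infty\le1$, define
$$\mathcal R_z[\sigma]=\sum_{j\ge1}\int_{y_1<\dots<y_j}\big(\operatorname{Pf}_yM_1-\operatorname{Pf}_yM_0\big)\prod_{l=1}^j\frac{1-(-1)^{j-l}\sigma(y_l)}2\,dy .\tag{9}$$
The Pfaffians of order $2i$ contribute at most $C^i/i!$, so the series converges absolutely. Each term is weak-* continuous in $\sigma$, as one sees by approximating its $L^1$ kernel by sums of tensor products. Hence $\mathcal R_z[\sigma]$ is jointly continuous in $(z,\sigma)$, and it is bounded locally uniformly in $z$.

Finally, put $S(\lambda)=\sum_jp(\lambda_j)(1-p(\lambda_j))$.

**Lemma 6.** *(a) For every finite $\lambda$,*
$$R_z(\lambda):=W_z(\lambda)\Big/\prod_j\psi_z(\lambda_j)=\mathcal R_z[\sigma_\lambda].\tag{10}$$

*(b) For bounded real $s$ and all real $\theta$,*
$$|W_{e^{s+\mathrm i\theta}}(\lambda)|\le C\exp\Big\{\sum_jF_s(\lambda_j)-cS(\lambda)\sin^2\theta\Big\}.\tag{11}$$

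*(c) If $\operatorname{Re}z<0$, then $\mathcal R_z[0]=0$.*

*(d) The function*
$$\mathcal A(s):=\mathcal R_{e^s}[0]=\sum_{j\ge1}2^{-j}\int_{y_1<\dots<y_j}\big(\operatorname{Pf}_yM_1-\operatorname{Pf}_yM_0\big)\Big|_{z=e^s}\,dy\tag{12}$$
*is strictly positive, and $\mathcal A(0)=(4\pi)^{-1/2}$.*

*Proof.* (a) Adjoin $-\infty$ to $\lambda$ if necessary. Extend $M_\eta$ antisymmetrically, and regard it as a measure with reference measure $\delta_{-\infty}+dy$ in each variable. Integrating (8) gives
$$V_\eta(y,y')=1+M_\eta([-\infty,y]\times[-\infty,y']).$$

In the matrix of $\operatorname{Pf}_\lambda V_\eta$, subtract from each row the preceding one, and do the same for the columns. The Pfaffian is unchanged. The matrix becomes $\mathsf T+(M_\eta(I_i\times I_j))$, where $I_1=[-\infty,\lambda_1]$, $I_i=(\lambda_{i-1},\lambda_i]$, and $\mathsf T$ is antisymmetric and tridiagonal with $\mathsf T_{i,i+1}=1$.

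Expand the Pfaffian of this sum over the indices $i_1<i_2<\cdots$ taken from the second matrix. The complementary Pfaffian of $\mathsf T$ vanishes unless $i_l\equiv l\pmod 2$ for all $l$. In that case it equals $1$ and the sign is $+$. These conditions are exactly the indicator functions in (9).

(b) For $z=e^{s+\mathrm i\theta}$, we have
$$|h_z|^2=h_{|z|}^2-4|z|^2p(1-p)\sin^2\theta .$$
So (10) gives (11) when $\theta$ is at distance at least $\epsilon/4$ from $\frac\pi2+\pi\mathbb Z$. Here $C$ depends on $\epsilon$, but $c$ does not.

For the other $\theta$, average the subharmonic function $\zeta\mapsto\ln|W_{e^\zeta}|$ over the circle $|\zeta-s-\mathrm i\theta|=\epsilon$. On at least half of the circle, the bound just proved applies. On the rest, use $|W_z|\le W_{|z|}$, which follows from Lemma 2(a). Since $\partial_s^2F_s\le Cp(1-p)$, the average is at most
$$C_\epsilon+\sum_jF_s(\lambda_j)+(C\epsilon^2-c)S(\lambda).$$
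Choose $\epsilon$ small.

(c) Add to $\lambda$ a point tending to $+\infty$. Then $\sigma_\lambda$ changes sign. Since $U_{z,\eta}(\cdot,\infty)=zU_{z,\eta}(-\infty,\cdot)$, the Pfaffians are multiplied by $z$. As $\psi_z(\infty)=-z$, we get $\mathcal R_z[-\sigma_\lambda]=-\mathcal R_z[\sigma_\lambda]$. Now let $\lambda$ run through finer and longer arithmetic progressions, so that $\sigma_\lambda\to0$ in the weak-* topology.

(d) At $z=1$ we have $M_0=0$. The kernel $M_1$ has rank two, with $M_1(y,y')=2(y'-y)\varphi(y)\varphi(y')$ and $M_1(-\infty,\cdot)=\varphi'$. Only $j=2$ contributes to (12), and it gives $(4\pi)^{-1/2}$.

Now let $z=e^s$, and again take $\sigma_\lambda\to0$. Lemma 2 with $T_0=1$ and $T=\frac12$, the Markov property and Brownian scaling give
$$R_z(\lambda)=\sqrt2\,E_\lambda\big[e^{\Lambda_{1/2}}R_z(\xi)\big],\qquad \xi:=\sqrt2\,\xi_{1/2}.\tag{13}$$
Since $W_1=R_1$ is bounded, scaling shows that $\xi_t$ has intensity at most $Ct^{-1/2}$. The functions $b_t$ and $b_t'$ have Gaussian decay, uniformly for $t\le\frac12$. Hence $E_\lambda|\Lambda_{1/2}|+E_\lambda S(\xi)\le C$.

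At $z=1$, (13) shows that $\sqrt2E_\lambda W_1(\xi)\to\mathcal A(0)$. So with probability bounded below, we have simultaneously $W_1(\xi)\ge c$, $|\Lambda_{1/2}|\le C$ and $S(\xi)\le C$.

By Cauchy–Schwarz, $W_1^2\le W_zW_{1/z}$. Also $\psi_z\psi_{1/z}\le e^{Cp(1-p)}$, and $R_{1/z}$ is bounded. Therefore $R_z(\xi)\ge cW_1(\xi)^2e^{-CS(\xi)}$, and (13) is bounded below by a positive constant. Its limit is $\mathcal A(s)$. ∎

### 4. Average number of stable equilibria

In this section $F=\ln\psi_0=\frac12\ln p$. Standard properties of the Gaussian tail give
$$F'(y)\le-y_+,\qquad-1\le F''\le0,\qquad F(y)=-\tfrac12y^2-\tfrac12\ln(2\sqrt\pi y)+O(y^{-2})\quad(y\to\infty).\tag{14}$$
The expansion may be differentiated. At $-\infty$, $F$ and its derivatives have Gaussian decay.

**The GOE average.** Let $x=r-d$ with $d\asymp N^{1/10}$. Define $\hat F\ge F$ by cutting off $F'$ smoothly between $2d$ and $3d$, so that $\hat F=F$ on $(-\infty,2d]$. Lemma 4 applies to $\hat F(\cdot-x)$, with error $O(N^{1/5}\ln^2N)$. We now evaluate its three terms.

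Put $c_0=(8\gamma N)^{1/4}/(\pi\gamma)=\frac{15}4GD^{-5/2}$. For $|y|\le d$, we have $\varrho(x+y)=c_0\sqrt{d-y}\,(1+O(d/r))$. Also
$$\int_0^1t^2\sqrt{1-t}\,dt=\tfrac{16}{105},\qquad\int_0^1\sqrt{1-t}\,\ln t\,dt=\tfrac23\big(\ln4-\tfrac83\big).$$
Hence (14) gives
$$\varrho(\hat F(\cdot-x))=-c_0\Big[\tfrac8{105}d^{7/2}+\tfrac13d^{3/2}\big(\ln(8\sqrt\pi d)-\tfrac83\big)-\mathcal I d^{1/2}\Big]+O(N^{1/5}\ln N).$$

The term $\mathfrak m$ is $O(d^2)$. In $\mathfrak v$, we may replace $F'$ by $-y_+$ and $\mathcal L$ by its edge limit, at a cost $O(d^2\ln^2n)$. What remains is
$$\frac{d^4}{\pi^2}\int_0^1\!\!\int_0^1(1-t)(1-t')\ln\frac{\sqrt t+\sqrt{t'}}{|\sqrt t-\sqrt{t'}|}\,dt\,dt'=\frac{d^4}{\pi^2}\Big(2-\frac{20}9+\frac23\Big)=\frac{4d^4}{9\pi^2}.$$

Finally, $Q(r-d)=-N\beta(1-m)^2+Gd+O(d^2)$. Altogether,
$$Q(x)+\ln\mathbf E\,e^{\sum\hat F(\lambda_j-x)}=-N\beta(1-m)^2+\Psi(d)+O(N^{1/5}\ln^2N),\tag{15}$$
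$$\Psi(d)=Gd-\tfrac8{105}c_0d^{7/2}-\tfrac13c_0d^{3/2}\big(\ln(8\sqrt\pi d)-\tfrac83\big)+\frac{2d^4}{9\pi^2}+\mathcal Ic_0d^{1/2}.$$
The correction in Theorem 1 is $\Psi(D)$. By (2), it remains to show that $\ln\int e^Q\rho_0$ equals the right side of (15) at $d=D$.

**Upper bound.** Apply Lemma 2(b) with $z=0$ and $T_0=1$. Since $b_t'\le0$, we have $E_\lambda e^{\Lambda_T}\le1$. Let $T\to1$. By Fatou's lemma, the probability that all particles end below $0$ is at most $\prod\psi_0(\lambda_j)$. Lemmas 1 and 2(a) then give
$$\int_{-\infty}^x\rho_0\le\mathbf E\,e^{\sum F(\lambda_j-x)}\le1 .\tag{16}$$

By concavity, $Q(r-d)\le Q(r)+(G+o(1))d$. Cut the range $D/2\le d\le r$ into intervals of length at most $n^{-1/2}$. On each of them $Q$ varies by $O(1)$. Let $\Theta$ be a large constant.

- The range $d\le D/2$ contributes at most $\exp\{Q(r)+(\frac12+o(1))GD\}$. This is negligible, because $\Psi(D)\sim\frac57GD$.

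- For $d=\theta D$ with $\frac12\le\theta\le\Theta$, use (15) and (16). The first two terms of $\Psi$ equal $GD(\theta-\frac27\theta^{7/2})\le GD(\frac57-c(\theta-1)^2)$. The others have $\theta$-derivative $O(N^{2/5}\ln N)$. Hence $\Psi(d)\le\Psi(D)+O(N^{1/5}\ln^2N)$.

- For $\Theta D\le d\le r$, put $t=(\Theta D)^2/8$. By (14), each $\lambda_j>r-d/2$ contributes at most $-t$ to the exponent in (16). By Lemma 3, the logarithm of that average is at most
$$-c\,t\,c_0d^{3/2}+Ct^2\ln n\le-c\,\Theta^{5/2}Gd+O(N^{2/5}\ln N)\le-2Gd,$$
provided $\Theta$ and then $N$ are large. So this range is negligible. The range $d>r$ is negligible too, by the bound at $d=r$ and $Q\le0$.

**Lower bound.** Take $d=D$, $x=r-d$ and $\delta=1/n$. Consider the event
$$\mathcal G=\{\lambda_{n-1}\ge x,\quad\lambda_n\le x+2d,\quad\lambda_n-\lambda_{n-1}\ge\delta\}.$$
Under the tilt by $\hat F(\cdot-x)$, each of its three conditions holds with probability tending to one.

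- The first follows from (5), since $\int_x^r\varrho\asymp N^{2/5}\gg d^2\ln n$.
- The second holds with high probability for the untilted GOE, whose largest eigenvalue is $r+O(1)$ in probability. The ordered GOE density is log-supermodular, so decreasing functions are positively correlated [22]. Both the tilt and this condition are decreasing.
- For the third, condition on $\lambda_1,\dots,\lambda_{n-1}$ with $\lambda_{n-1}\in[x,x+2d]$. The density of $\lambda_n$ has logarithmic derivative at least $-C\sqrt n$ on $(\lambda_{n-1},\lambda_{n-1}+1)$. It is therefore $O(\sqrt n)$ on $(\lambda_{n-1},\lambda_{n-1}+\delta)$.

On $\mathcal G$, the sums of $F$ and of $\hat F$ agree. Translate $x$ to the origin. By (15) and Lemma 1, it suffices to prove that, for $\lambda\in\mathcal G$,
$$\int_\delta^{4\delta}w_0(\lambda-y)\,dy\ge e^{-Cd^2}\prod_j\psi_0(\lambda_j)-3e^{-n^2/2}.\tag{17}$$

Run the particle system from $\lambda_1,\dots,\lambda_{n-1}$, together with an independent Brownian motion $X^*$ from $\lambda_n$. Use Lemma 2(b) with $z=0$, $T=1$ and $T_0=1+n^{-4}$. Let $\mathcal H$ be the event that $X^*$ stays above all singles during $[0,1]$ and $X^*(T_0)\in[2\delta,3\delta]$.

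Suppose that $\mathcal H$ holds, that $|X^*(T_0)-X^*(1)|\le\delta$, and that the other particles end below $\delta$. Then $X^*$ is counted on the left of (17). The second condition fails with probability at most $2e^{-n^2/2}$. For the third, (14) gives
$$1\{\max_{j<n}X_j(1)<\delta\}\ge\prod_{j<n}\psi^1(X_j(1))-e^{-n^2/2}.$$
Also $\psi_0\le1$ and $\psi^0\ge e^{-Cn^{-4}}\psi_0$. By Lemma 2(b) and Girsanov's theorem, (17) therefore follows from
$$\tilde E\Big[1_{\mathcal H}\exp\Big(-\frac14\int_0^1\sum_{y\in\xi_t}|b_t'(y)|\,dt\Big)\Big]\ge e^{-Cd^2},\tag{18}$$
where under $\tilde E$ the singles have drift $b_t$.

Realize these singles as the clusters of odd size in a system of coalescing diffusions, built in two steps. First run a coalescing system $\mathcal K_t$ from $\lambda_1,\dots,\lambda_{n-2}$. Then run an independent diffusion $\bar X$ from $\lambda_{n-1}$, and let any cluster that meets it follow it. Thus $\xi_t\subset\mathcal K_t\cup\{\bar X_t\}$, and no single lies above $\bar X$.

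By (14), $b_t(y)\le-y/(T_0-t)$. So $\bar X$ lies below the Brownian bridge $Y$ from $\lambda_{n-1}$ to $0$ on $[0,T_0]$ that is driven by the same noise. The endpoint of $X^*$ lies in $[2\delta,3\delta]$ with probability at least $e^{-Cd^2}$. Given that endpoint, $X^*-Y$ is a Brownian bridge with endpoints at least $\delta$. It stays positive with probability at least $c\delta^2$. Hence $\mathcal H$ contains an event that is independent of $\mathcal K$ and has probability at least $e^{-Cd^2}$.

It remains to bound the integral in (18) in terms of $\mathcal K$ alone. Everywhere, $|b_t'|\le1/(T_0-t)$, so $\bar X$ contributes $O(\ln n)$. The drift is negative, so with probability $1-o(1)$ all paths of $\mathcal K$ started below $-d$ stay below $-d/2$. They then contribute $o(1)$.

The drift is also nonincreasing in $y$. So two paths at initial distance $\Delta$ are still distinct at time $t$ with probability at most $\Delta/\sqrt{\pi t}$. The paths started in $[-d,2d]$ therefore form on average at most $1+3d/\sqrt{\pi t}$ clusters. By Markov's inequality, the integral in (18) is at most $Cd\ln n$ on an event of probability at least $\frac12$ determined by $\mathcal K$. This proves (18), and Theorem 1 follows. ∎

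### 5. Statistics of equilibria of prescribed index

**Proof of Theorem 2.** Write $x=ru+y$, $Z(x,s)=\mathbf E\,e^{\sum F_s(\lambda_j-x)}$, and
$$\varrho_0=\varrho(ru)=\frac1\pi\sqrt{\frac{2N(1-u^2)}\gamma}+o(1),\qquad\varrho_1=\varrho'(ru)=-\frac u{\pi\gamma\sqrt{1-u^2}} .$$
In Steps 1 and 2, $y$ and $s$ are arbitrary bounded real numbers.

*Step 1: the GOE average.* The function $F_s-s1_{(0,\infty)}$ has Gaussian decay, and $\int_{ru}^r\varrho=n\alpha(u)=k+\alpha(u)$. Taylor expansion of $\varrho$ gives
$$\varrho(F_s(\cdot-x))=s(k+\alpha(u))+\varrho_0(B-sy)+\varrho_1\big(B_1+By-\tfrac12sy^2\big)+o(1).\tag{19}$$
This also holds for complex $s$ near the real axis.

Near $x$, we have $\pi^2\mathcal L(t,t')=\ln[2r(1-u^2)/|t-t'|]+o(1)$. Lemma 4 with $d=1$ therefore gives
$$\ln Z(x,s)=\varrho(F_s(\cdot-x))+\frac{s\arcsin u}{2\pi}+\frac{s^2}{2\pi^2}\ln[2r(1-u^2)]-B_2+o(1).\tag{20}$$

*Step 2: a local limit theorem.* By Lemma 1 and Fourier inversion,
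$$\rho_k(x)=\frac{e^{-sk}Z(x,s)}{2\pi}\int_{-\pi/2}^{3\pi/2}e^{-\mathrm ik\theta}\,\mathbf E_{x,s}\Big[W_{e^{s+\mathrm i\theta}}(\lambda-x)\,e^{-\sum F_s(\lambda_j-x)}\Big]d\theta .$$
By (5) and Chebyshev's inequality, $S(\lambda-x)\ge c\sqrt n$ except with probability $O(n^{-1}\ln^2n)$. By (11), the integrand is then at most $Ce^{-c\sqrt n\sin^2\theta}+Cn^{-1}\ln^2n$. Up to an error $o(n^{-1/4})$, only windows of scale $n^{-1/4}$ around $0$ and $\pi$ matter.

Let $\theta=O(n^{-1/4})$. At the angles $\theta$ and $\pi+\theta$, the random variable in brackets is
$$\mathcal R_{\pm e^{s+\mathrm i\theta}}[\sigma_{\lambda-x}]\;\exp\sum_j(F_{s+\mathrm i\theta}-F_s)(\lambda_j-x).$$
Both factors are bounded. By Lemmas 5 and 6, the first tends in probability to $\mathcal A(s)$ for the sign $+$, and to $0$ for the sign $-$. By (5), the exponent differs from its semicircle integral by $O(n^{-1/4}\ln n)$ in $L^2$. By (19), that integral is
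$$\mathrm ik\theta+\mathrm i\theta\varrho_0(B'-y)-\tfrac12\varrho_0B''\theta^2+o(1),$$
where $B''=\int\partial_s^2F_s>0$. Hence, uniformly for bounded $y$ and $s$,
$$\rho_k(x)=e^{-sk}Z(x,s)\Big[\frac{\mathcal A(s)}{\sqrt{2\pi\varrho_0B''}}\exp\Big(-\frac{\varrho_0(y-B')^2}{2B''}\Big)+o(n^{-1/4})\Big].\tag{21}$$

Apply (21) with $s$ replaced by $s+n^{-1/4}\operatorname{sgn}(y-B')$, and use (19) and (20). This gives the dominating bound
$$\rho_k(x)\le Cn^{-1/4}e^{-sk}Z(x,s)\,e^{-cn^{1/4}|y-B'|}.\tag{22}$$

*Step 3: integration over $x$.* For bounded $y$,
$$Q(x)=-N\beta(u-m)^2-\beta u(u-m)-\frac{r(u-m)}{\gamma-1}\,y-\frac{y^2}{2(\gamma-1)}+o(1).$$
Now choose $s$ as in Theorem 2. Since $\beta=\gamma/(\gamma-1)$, the term linear in $y$ cancels $-s\varrho_0y$ in (19). Also $s\alpha(u)-\beta u(u-m)=\frac s\pi\arccos u$. Thus
$$\begin{aligned}Q(x)-sk+\ln Z(x,s)={}&-N\beta(u-m)^2+\varrho_0B+\frac{s^2}{2\pi^2}\ln[2r(1-u^2)]+\frac s2-\frac{s\arcsin u}{2\pi}-B_2\\&-\frac{y^2}{2(\gamma-1)}+\varrho_1\big(B_1+By-\tfrac12sy^2\big)+o(1).\end{aligned}\tag{23}$$
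Let $Y$ be a large constant. By (21) and (22), the integral of $e^Q\rho_k$ over $|y|\le Y$ is asymptotic to $\mathcal A(s)/\varrho_0$ times the exponential of (23) at $y=B'$. Inserted in (2), this is the formula of Theorem 2.

*Step 4: the remaining $x$.* Since $\varrho\le C\sqrt n$, Lemma 3 and Jensen's inequality give $\ln Z(x,t)\le tn\alpha(x/r)+C_t\sqrt n$ for all $x$ and each fixed real $t$. By Lemma 1 and (11), for each fixed $t>0$ and all $j$ and $x$,
$$\rho_j(x)\le\exp\big\{-t\,|n\alpha(x/r)-j|+C_t\sqrt n\big\}.\tag{24}$$
For $|y|\ge1$, we have
$$|n\alpha(x/r)-k|\ge c\sqrt n\min(|y|,\sqrt n),\qquad Q(x)-Q(ru)\le C\sqrt n\min(|y|,\sqrt n).$$
Also $\int e^Q\le C$. Choosing first $t$ and then $Y$ large, the range $|y|>Y$ contributes at most $e^{Q(ru)-\sqrt n}$. The main term is at least $e^{Q(ru)}n^{-C}$, because $B\ge0$ and $\mathcal A>0$. ∎

**Proof of Corollary 3.** Let $\epsilon$ be small. By (24) with $t$ large, the indices $j\le\epsilon N$ contribute at most $\exp\{-N\beta(m_{2\epsilon}-m)^2+O(\sqrt N)\}$ to the integrals in (2). The indices $j\ge(1-\epsilon)N$ are bounded in the same way. Both ranges are negligible, and Theorem 2 covers the rest.

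The prefactor in Theorem 2 is continuous and positive. The logarithm of the remaining factors has derivative $-s+O(N^{-1/2})$ with respect to the index. If $m<m_\alpha$, the sum over $j\le k$ is therefore asymptotically geometric with ratio $e^s<1$.

On compact sets, $B(s)\asymp s^2\asymp(u-m)^2$. Laplace's method at $u=m$ then gives $\langle\mathcal N_{eq}\rangle\sim\sqrt{2\gamma}\,e^{N\Sigma_{eq}}$. It gives the same for $\langle\mathcal N^{(\alpha)}_{st}\rangle$ when $m>m_\alpha$. This proves (a).

By Theorem 2, the logarithm of the ratio of the two sides in (b) is
$$\varrho_0B(s)+\frac{s^2}{4\pi^2}\ln N+e+o(1),$$
where $e$ is bounded and tends to $0$ as $s\to0$. The first two terms together are comparable to $\sqrt N(u-m)^2$. So the ratio tends to $1$ exactly when $u-m=o(N^{-1/4})$, that is, when $k-N\alpha(m)=o(N^{3/4})$. ∎
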